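# Convergence of the Entropic JKO Scheme for General and Singular Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic JKO scheme approximates the Wasserstein gradient flow of an energy $F$ by implicit steps of size $\tau$, in which transport is regularized by an entropy of weight $\varepsilon$. We show that if $\varepsilon/(4\tau)\to\theta\in[0,\infty)$, then a subsequence converges to a gradient flow of $F+\theta H$, where $H$ is the Boltzmann entropy, and the limit satisfies the sharp energy dissipation inequality. The energy need not have a special form, be displacement convex, or grow at a bounded rate along the heat flow. The result applies to aggregation-diffusion equations in arbitrary open sets, with locally Lipschitz potentials and singular kernels. For the planar Keller–Segel model, with all diffusion supplied by the regularization, the scheme converges over the whole lifespan of the solution for every mass below $16\pi$. This is twice the critical mass, and above it the scheme does not exist.

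## 1. Introduction

### 1.1. Motivation

The scheme of Jordan, Kinderlehrer and Otto [17] produces solutions of evolution equations from little information on the energy. One needs semi-continuity, a lower bound, and a first variation that is stable under limits [4]. Its entropic version, proposed by Peyré [20], is much cheaper to compute. The convergence theory of this version is narrower, however. It excludes walls and chemotactic attraction, and for Lipschitz potentials it requires a very small regularization. This article removes these restrictions.

### 1.2. Related Work

**Entropic JKO schemes.** Carlier, Duval, Peyré and Schmitzer [10] proved convergence on $\mathbb R^n$ for an internal energy of power type plus a Lipschitz potential, under the condition $\varepsilon|\log\varepsilon|=O(\tau^2)$.

Baradat, Hraivoronska and Santambrogio [6] reached the regime $\varepsilon=O(\tau)$ and identified the linear diffusion that appears there. They work on the torus, with a cost built from the heat kernel and with $C^2$ potentials and interactions, and they obtain distributional solutions. They leave boundaries aside. They also expect that, for $\varepsilon=o(\tau)$, hypotheses adequate for the classical scheme should be enough [6, Remark 2.8].

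Baradat and Cherf [5] obtained a rate for energies that are semi-convex along generalized geodesics and grow at most linearly along the heat flow.

In all three works, the hypotheses ensure that blurring a density at scale $\sqrt\varepsilon$ raises its energy by $O(\tau)$. When $\varepsilon$ is comparable to $\tau$, this fails for Lipschitz potentials and for logarithmic attraction. In the presence of a wall it fails for every $\varepsilon$.

**Sinkhorn divergences.** Feydy et al. [15] proved that the debiased entropic cost is non-negative. The use of the symmetric Schrödinger potential as a unit vector for the Gaussian kernel comes from their work and from [18]. Hardion and Lavenant [16] study minimizing movements for the debiased cost at fixed $\varepsilon$. The first order expansion of the entropic cost goes back to [1, 14], and small-$\varepsilon$ approximations of the plan between a regular measure and itself are given in [2].

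**The Keller–Segel model.** The classical JKO scheme converges below the critical mass $8\pi$ [8]. Above that mass its steps are unbounded from below. Short-time results for bounded data are obtained in [11] by constraining the density.

### 1.3. Contribution

Our main result is Theorem 3.8. It gives convergence for every finite limit $\theta$ of $\varepsilon/(4\tau)$, together with the sharp energy dissipation inequality, for a general class of energies. If $\theta=0$, nothing is assumed about the effect of blurring. This gives a precise form of the expectation in [6], with stability of the first variation as the hypothesis. If $\theta>0$, we ask only that *most* of the mass can be blurred at an energy cost $o(1)$, in place of $O(\tau)$.

The proof reads the scheme as an exact minimizing movement for the Sinkhorn divergence and a modified energy. It then uses estimates, uniform in $\varepsilon$, for arbitrary measures of finite entropy (Propositions 2.3, 2.4 and 2.6).

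Theorem 4.3 specializes the result to aggregation-diffusion equations, and contains the gradient flow convergence theorem of [10]. Corollary 4.4 treats the Keller–Segel model, including a range of masses where the classical scheme is undefined.

### 1.4. Notation

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^n$ with $M(\mu)=\int|x|^2d\mu<\infty$, and let $\Pi(\mu,\nu)$ be the set of couplings. Measures are identified with their densities. We put
$$H(\mu)=\int\mu\log\mu,\qquad H_\pm(\mu)=\int(\mu\log\mu)_\pm,\qquad \mathcal P_H=\{\mu\in\mathcal P_2:H(\mu)<\infty\},$$
with $H=H_+=\infty$ when there is no density. The narrow topology is metrized by
$$d(\mu,\nu)=\sup\Big\{\int\phi\,d(\mu-\nu):\ \phi\in C^2,\ |\phi|,|\nabla\phi|,|\nabla^2\phi|\le1\Big\}.$$
For a vector field $w$ we write $\ell(w)=\|Dw\|_\infty$ and $\mu^{w}=(\mathrm{id}+w)_\sharp\mu$. We fix a smooth radial probability density $\varphi$ supported in the unit ball, and set $\varphi_h=h^{-n}\varphi(\cdot/h)$.

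We use two standard facts [10, Appendix A]. First, for $\frac n{n+2}<\alpha<1$,
$$\int\mu^\alpha+H_-(\mu)\le C(1+M(\mu))^\alpha. \tag{1.1}$$
Second, if $u$ is continuous, convex and superlinear, with $u(0)=0$ and $u(s)\ge-Cs^\alpha$, then $\int u(\mu)$ is narrowly lower semi-continuous (l.s.c.) under bounded second moments.

Jensen's inequality gives, for a probability density $\gamma$ and a function $R\ge0$,
$$\int\Psi\,d\gamma\le\int\gamma\log\frac\gamma R+\log\int e^\Psi R. \tag{1.2}$$

## 2. Entropy Regularized Transport near the Diagonal

### 2.1. Set-up

In this section $0<\varepsilon\le1$, the measures $\mu,\nu$ lie in $\mathcal P_H$, and constants depend only on $n$. With $(c,\gamma)=\int|x-y|^2d\gamma$, the regularized cost of [10] is
$$W_\varepsilon^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\ (c,\gamma)+\varepsilon H(\gamma).$$
The minimizer exists and is unique, and $W_\varepsilon^2$ is narrowly l.s.c. under bounded entropies and moments [10, Section 2.2].

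Let $G=G_\varepsilon=(\pi\varepsilon)^{-n/2}e^{-|z|^2/\varepsilon}$, and set
$$\mathcal H(\gamma)=\int\gamma\log\frac{\gamma}{G(x-y)},\qquad \mathcal C(\mu,\nu)=\min_{\Pi(\mu,\nu)}\mathcal H=\frac{W_\varepsilon^2(\mu,\nu)}\varepsilon+\frac n2\log(\pi\varepsilon).$$
We define
$$H_\varepsilon(\mu)=\mathcal C(\mu,\mu),\qquad S(\mu,\nu)=\varepsilon\Big(\mathcal C(\mu,\nu)-\tfrac12H_\varepsilon(\mu)-\tfrac12H_\varepsilon(\nu)\Big).$$
The quantity $S$ is the Sinkhorn divergence.

Let $q_\mu$ be the optimal plan in $\Pi(\mu,\mu)$. Since $|x-y|^2\in L^1(\mu\otimes\mu)$, its density with respect to $\mu\otimes\mu$ is $e^{f(x)+g(y)}G(x-y)$ for some $f,g\in L^1(\mu)$ ([21], [19, Theorem 4.2]). By uniqueness $q_\mu$ is symmetric, so we may take $f=g$. Thus $a_\mu=e^f\mu$ satisfies $\log a_\mu\in L^1(\mu)$ and
$$q_\mu=a_\mu(x)a_\mu(y)G(x-y),\qquad \mu=a_\mu\,(G*a_\mu),\qquad H_\varepsilon(\mu)=2\int\log a_\mu\,d\mu. \tag{2.1}$$

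For $f,g\ge0$ put
$$\langle f,g\rangle_G=\iint f(x)g(y)G(x-y)=\int(G_{\varepsilon/2}*f)(G_{\varepsilon/2}*g).$$
The associated norm satisfies $\|a_\mu\|_G=1$ and $\|G*f\|_G\le\|f\|_G\le\|f\|_2$.

Finally, let $\gamma\in\Pi(\mu,\nu)$ and $\Phi=\mathrm{id}+tw$, where $w\in C^1$ and $|t|\ell(w)<1$. A change of variables gives
$$\mathcal H((\mathrm{id},\Phi)_\sharp\gamma)=\mathcal H(\gamma)-\int\log\det D\Phi\,d\nu+\frac{2t}\varepsilon\int w(y)\cdot(y-x)\,d\gamma+\frac{t^2}\varepsilon\|w\|^2_{L^2(\nu)}. \tag{2.2}$$

### 2.2. Preliminary Results

Write $\mathsf h(m)=-m\log m-(1-m)\log(1-m)$.

**Lemma 2.1.** *We have $H_\varepsilon(\mu)\ge H(\mu)$ and $H_\varepsilon(\mu)\ge2H(\mu)+\frac n2\log(\pi\varepsilon)$. Moreover $H_\varepsilon(\mu)\to H(\mu)$ as $\varepsilon\to0$.*

*Proof.* The difference $H_\varepsilon(\mu)-H(\mu)$ is the relative entropy of $q_\mu$ with respect to $\mu(x)G(x-y)$, so it is non-negative. The second bound follows from $H(q_\mu)\ge2H(\mu)$.

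For an upper bound we use the block approximation of [10]. Partition $\mathbb R^n$ into cubes $Q$ of side $\sqrt\varepsilon$, and let $\bar\mu$ be the average of $\mu$ on each cube. The plan equal to $\mu(x)\mu(y)/\mu(Q)$ on each $Q\times Q$ shows that
$$H_\varepsilon(\mu)\le2H(\mu)-H(\bar\mu)+C\le2H(\mu)+C(1+M(\mu)). \tag{2.3}$$

Now let $\sigma=\min\{\mu(x),\mu(y)\}G(x-y)$. Both its marginals equal $\mu-r$, where $0\le r\le\mu$. By continuity of translations in $L^1$, $m=\int r\to0$. Apply convexity of $\mathcal H$ to the plan $\sigma+m\,q_{r/m}$, and apply (2.3) to $r/m$. Since $\sigma\le\mu(x)G(x-y)$ and $r\le\mu$, we get
$$H_\varepsilon(\mu)\le H(\mu)+\int r\,\big(\log\mu+C+C|x|^2\big)+2\mathsf h(m).$$
The last two terms tend to zero, the integral by dominated convergence. ∎

In the rest of this section $\gamma$ is the optimal plan in $\Pi(\mu,\nu)$ and $S=S(\mu,\nu)$. We also put $R=a_\mu(x)a_\nu(y)G(x-y)$ and $s=|x-y|^2/\varepsilon$.

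**Lemma 2.2.** *We have*
$$\frac S\varepsilon=\int\gamma\log\frac\gamma R,\qquad\int R\le1,\qquad\int e^{s/2}R\le2^{n/2}. \tag{2.4}$$
*Consequently $S\ge0$ and, for every $\lambda\ge0$,*
$$\int_{\{s>\lambda\}}|x-y|^2d\gamma\le4S+C\varepsilon e^{-\lambda/4}. \tag{2.5}$$

*Proof.* The identity follows from (2.1). The two integrals equal $\langle a_\mu,a_\nu\rangle_G$ and $2^{n/2}\langle a_\mu,G*a_\nu\rangle_G$, and are bounded by Cauchy–Schwarz. Now use (1.2) with $\Psi=0$, and then with $\Psi=\frac s4\mathbf 1_{s>\lambda}$. In the second case $\int e^\Psi R\le1+2^{n/2}e^{-\lambda/4}$. ∎

### 2.3. The Slope of the Sinkhorn Divergence

The displacement of $\gamma$ contains a random part of size $\sqrt\varepsilon$. We remove its effect by subtracting the self-transport plan:
$$\Lambda(w)=\int w(y)\cdot(y-x)\,d(\gamma-q_\nu)(x,y).$$

**Proposition 2.3 (Slope Bound).** *For every $w\in C^1(\mathbb R^n,\mathbb R^n)$ with $\ell(w)<\infty$,*
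$$|\Lambda(w)|\le\sqrt S\,\|w\|_{L^2(\nu)}+C\big(S+\sqrt{\varepsilon S}\big)\,\ell(w).$$

*Proof.* Write $\ell=\ell(w)$. Take $|t|\ell\le1/8$, and put $\Phi=\mathrm{id}+tw$ and $J=\int\log\det D\Phi\,d\nu$. We first bound $H_\varepsilon(\nu^{tw})$ from below. Let
$$Z=\frac{2t}\varepsilon(w(x)-w(y))\cdot(x-y),\qquad\text{so that}\quad|Z|\le2|t|\ell s\le s/4.$$
Every plan in $\Pi(\nu^{tw},\nu^{tw})$ has the form $(\Phi,\Phi)_\sharp q$ with $q\in\Pi(\nu,\nu)$. Expand the cost, drop the non-negative quadratic term, and use (2.1) and (1.2):
$$\mathcal H((\Phi,\Phi)_\sharp q)\ge H_\varepsilon(\nu)-2J+\int q\log\frac q{q_\nu}+\int Z\,dq\ge H_\varepsilon(\nu)-2J-\log\int e^{-Z}dq_\nu .$$
We have $e^{-Z}\le1-Z+Z^2e^{|Z|}$. Moreover (2.4) with $\mu=\nu$ gives $\int Z^2e^{|Z|}dq_\nu\le Ct^2\ell^2$. By symmetry of $q_\nu$ it follows that
$$H_\varepsilon(\nu^{tw})\ge H_\varepsilon(\nu)-2J+\frac{4t}\varepsilon\int w(y)\cdot(y-x)\,dq_\nu-Ct^2\ell^2 .$$

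Formula (2.2) bounds $\mathcal C(\mu,\nu^{tw})$ from above. When the two bounds are combined, $J$ cancels:
$$0\le S(\mu,\nu^{tw})\le S+2t\Lambda(w)+t^2B^2,\qquad B^2=\|w\|_{L^2(\nu)}^2+C\varepsilon\ell^2 .$$
Choose $|t|=\min\{\sqrt S/B,\,1/(8\ell)\}$ with the appropriate sign, or let $t\to0$ if $S=0$. This yields $|\Lambda(w)|\le B\sqrt S+4S\ell$. ∎

### 2.4. Gaussian Approximation of Optimal Plans

If the marginals oscillate at scale $\sqrt\varepsilon$, the increments of $\gamma$ need not be close to Gaussian. We measure such oscillations by the *roughness*
$$\omega(\mu)=1-\|c_\mu\|_G^2\in[0,1],\qquad c_\mu=\min\{a_\mu,\sqrt\mu\}.$$
Put $\bar\omega=\bar\omega(\mu,\nu)=\min\{1,\ S/\varepsilon+\omega(\mu)+\omega(\nu)\}$.

**Proposition 2.4.** *We have*
$$\iint(\varepsilon+|x-y|^2)\,\big|\gamma(x,y)-G(x-y)\nu(y)\big|\le C\big(S+\varepsilon\,\bar\omega^{1/8}\big).$$

*Proof.* We first show that $\|\gamma-G\nu\|_1\le C\bar\omega^{1/4}$, where $G\nu$ stands for $G(x-y)\nu(y)$. We may assume $\bar\omega<1$.

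Let $z=\int R\le1$. By (2.4), $S/\varepsilon$ is the sum of $-\log z$ and the relative entropy of $\gamma$ with respect to $R/z$. Hence $z\ge1-\bar\omega$, and Pinsker's inequality gives $\|\gamma-R\|_1\le C\bar\omega^{1/2}$.

Since $0\le c_\mu\le a_\mu$, we have $\|a_\mu-c_\mu\|_G^2\le\omega(\mu)$, and likewise for $\nu$. Therefore
$$\langle c_\mu,c_\nu\rangle_G\ge z-2\bar\omega^{1/2}\ge1-3\bar\omega^{1/2}.$$
Both $R$ and $R'=\sqrt{\mu(x)\nu(y)}\,G(x-y)$ have mass at most $1$, and both dominate $c_\mu(x)c_\nu(y)G(x-y)$. So $\|R-R'\|_1\le6\bar\omega^{1/2}$. By Cauchy–Schwarz,
$$\|R'-G\nu\|_1^2\le\iint\big(\sqrt{\mu(x)}-\sqrt{\nu(y)}\big)^2G(x-y)=2-2\int R'\le6\bar\omega^{1/2}.$$
This proves the $L^1$ bound.

By (2.5) and the Gaussian tail bound, the integral in the statement is at most
$$C\varepsilon(1+\lambda)\bar\omega^{1/4}+4S+C\varepsilon e^{-\lambda/4}.$$
Take $\lambda=\bar\omega^{-1/8}$. ∎

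**Corollary 2.5.** *For $w\in C^1$ with $\ell(w)<\infty$ and $\phi\in C^2$ with bounded Hessian,*
$$\Big|\int w(y)\cdot(y-x)\,dq_\nu-\frac\varepsilon4\int\operatorname{div}w\,d\nu\Big|\le C\varepsilon\,\omega(\nu)^{1/8}\ell(w), \tag{2.6}$$
$$\Big|\int\phi\,d(\nu-\mu)-\Lambda(\nabla\phi)\Big|\le C\big(S+\varepsilon\,\bar\omega^{1/8}\big)\|\nabla^2\phi\|_\infty. \tag{2.7}$$

*Proof.* The first integral in (2.6) equals $\frac12\int(w(x)-w(y))\cdot(x-y)\,dq_\nu$. If $q_\nu$ is replaced by $G\nu$, integration by parts turns it into $\frac\varepsilon4\int\operatorname{div}w\,d(G*\nu)$. Proposition 2.4 with $\mu=\nu$ controls the error of this replacement. It also controls $\varepsilon\|G*\nu-\nu\|_1$, since this is at most $\varepsilon\|q_\nu-G\nu\|_1$.

The marginals of $q_\nu$ coincide, so the difference in (2.7) equals
$$\int\big[\phi(y)-\phi(x)-\nabla\phi(y)\cdot(y-x)\big]\,d(\gamma-q_\nu).$$
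Apply Proposition 2.4 to $\gamma$ and to $q_\nu$. ∎

### 2.5. Partial Blurring

Let $0\le\sigma\le\mu(x)G(x-y)$ have mass $m$ and marginals $\sigma_1,\sigma_2$. We call $\hat\mu=\mu-\sigma_1+\sigma_2$ a *partial blur of $\mu$ of mass $m$*. It belongs to $\mathcal P_H$, because $\hat\mu\le\mu+G*\mu$. The next estimate shows that a rough measure is cheaper to blur than to keep in place.

**Proposition 2.6.** *If $\hat\mu$ is a partial blur of $\mu$ of mass $m\ge1/2$, then*
$$\mathcal C(\mu,\hat\mu)\le H_\varepsilon(\mu)-\tfrac18\,\omega(\mu)^2+5\,\mathsf h(m).$$

*Proof.* Let $\nu\in\mathcal P_H$, and let $g\ge0$ satisfy $\|g\|_G\le1$. Then $\int(g/a_\nu)\,d\nu\le\langle g,a_\nu\rangle_G\le1$. From $\log t\le t-1-\frac12(1-t)_+^2$ we obtain
$$0\le\frac12\int(1-g/a_\nu)_+^2\,d\nu\le\int\log(a_\nu/g)\,d\nu. \tag{2.8}$$

Write $\mu=m\mu'+(1-m)\mu''$ with $m\mu'=\sigma_1$. If $m=1$, omit all terms involving $\mu''$. Let $a,a',a''$ be the potentials of $\mu,\mu',\mu''$, and set
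$$X'=\int\log\frac{a'}a\,d\mu',\qquad X''=\int\log\frac{a''}a\,d\mu'',\qquad Y=\int\log\frac{a'}{\sqrt\mu}\,d\mu'.$$
These three numbers are non-negative by (2.8).

Apply (2.8) with $\nu=\mu$ and $g=ma'+(1-m)a''$. Since $g\ge ma'$ and $g\ge(1-m)a''$, we find $mX'+(1-m)X''\le\mathsf h(m)$. Thus
$$X'\le2\mathsf h(m),\qquad mH_\varepsilon(\mu')+(1-m)H_\varepsilon(\mu'')\le H_\varepsilon(\mu)+2\mathsf h(m).$$

The plan $\sigma+(1-m)q_{\mu''}$ lies in $\Pi(\mu,\hat\mu)$. By convexity of $\mathcal H$,
$$\mathcal C(\mu,\hat\mu)\le m\int\log\frac\mu m\,d\mu'+(1-m)H_\varepsilon(\mu'')\le H_\varepsilon(\mu)+3\mathsf h(m)-2mY. \tag{2.9}$$

It remains to bound $Y$ from below. For $t,t'\ge0$ we have $tt'\ge1-(1-t)_+-(1-t')_+$. Hence
$$\|c_\mu\|_G^2\ge\int\frac{c_\mu(x)}{a'(x)}\frac{c_\mu(y)}{a'(y)}\,dq_{\mu'}\ge1-2\int(1-c_\mu/a')_+\,d\mu'.$$
Use (2.8) for $\mu'$, with $g=a$ and with $g=\sqrt\mu$. This gives $\omega(\mu)^2\le8(X'+Y)\le16\mathsf h(m)+8Y$. Insert this in (2.9) and use $2m\ge1$. ∎

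## 3. Entropy Regularized Gradient Flows of General Energies

### 3.1. Set-up

Fix $\theta\ge0$, an open set $\Omega\subset\mathbb R^n$, and an energy $F:\mathcal P_2\to(-\infty,\infty]$ that is finite only on measures concentrated on $\Omega$. With the convention $0\cdot\infty=0$, let
$$E=F+\theta H,\qquad K_L=\{M+\theta H_+\le L\},\qquad\Sigma_L=K_L\cap\{F\le L\}.$$
The sets $K_L$ are narrowly compact.

**Assumption 3.1 (Free Energy).**

**(A1)** *Semi-continuity and lower bound.* $F$ is narrowly l.s.c. on each $K_L$, and for some $\alpha\in(0,1)$,
$$F(\mu)\ge-\kappa H_+(\mu)-C(1+M(\mu))^\alpha. \tag{3.1}$$
If $\theta=0$, we require $\kappa=0$. If $\theta>0$, we require $0\le\kappa<2\theta$, and each $K_L$ must have a narrow neighborhood on which (3.1) holds with constants $\kappa_L<\theta$ and $C_L$.

**(A2)** *Partial blurring, required only if $\theta>0$.* Given $L$ and $\eta>0$, for all sufficiently small $\varepsilon$, every $\mu\in\Sigma_L$ has a partial blur $\hat\mu$ of mass at least $1-\eta$ with $F(\hat\mu)\le F(\mu)+\eta$.

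**(A3)** *Stable first variation.* For $\mu\in\bigcup_L\Sigma_L$ and $w\in C_c^\infty(\Omega,\mathbb R^n)$, the derivative $\delta F(\mu,w)=\frac d{d\eta}F(\mu^{\eta w})|_{\eta=0}$ exists. Put
$$\delta E(\mu,w)=\delta F(\mu,w)-\theta\int\operatorname{div}w\,d\mu .$$
Suppose that $\mu_j\to\mu$ narrowly within some $\Sigma_L$, and that there are $A<\infty$ and $e_j\to0$ with
$$|\delta E(\mu_j,w)|\le A\|w\|_{L^2(\mu_j)}+e_j\,\ell(w)\qquad\text{for all }w\in C_c^\infty(\Omega,\mathbb R^n). \tag{3.2}$$
Then, for each such $w$ and all positive $\eta_j\to0$,
$$\frac{F(\mu_j^{\eta_jw})-F(\mu_j)}{\eta_j}\to\delta F(\mu,w).$$

Taking $\eta_j$ small enough shows that $\delta E(\mu_j,w)\to\delta E(\mu,w)$ in the situation of (A3). This condition plays the role of closedness of the subdifferential in the classical theory.

Let $\varepsilon_j,\tau_j>0$ satisfy
$$\tau_j\to0,\qquad\theta_j:=\frac{\varepsilon_j}{4\tau_j}\to\theta. \tag{3.3}$$
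We always take $j$ large, and we write $\varepsilon,\tau$ for $\varepsilon_j,\tau_j$. Given $\rho_0\in\mathcal P_H$ with $F(\rho_0)<\infty$, the scheme is
$$\rho_k\in\operatorname*{argmin}_{\nu\in\mathcal P_H}\ \frac1{2\tau}W_\varepsilon^2(\rho_{k-1},\nu)+F(\nu),\qquad\rho^j(t)=\rho_{\lceil t/\tau\rceil}. \tag{3.4}$$
Any choice of minimizers is allowed. Up to a constant, the objective equals $2\theta_j\,\mathcal C(\rho_{k-1},\nu)+F(\nu)$. The objects of Section 2 for the pair $(\rho_{k-1},\rho_k)$ are denoted by $\gamma_k,S_k,\Lambda_k,\bar\omega_k$.

### 3.2. Preliminary Results

**Lemma 3.2.** *If $2\theta_j>\kappa$, every step of (3.4) has a minimizer.*

*Proof.* The objective is finite at $\nu=\rho_{k-1}$. Every plan satisfies $H(\gamma)\ge H(\rho_{k-1})+H(\nu)$ and $(c,\gamma)\ge\frac12M(\nu)-M(\rho_{k-1})$. Increasing $\alpha$ if necessary so that (1.1) applies, we see that the objective is at least
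$$\frac{M(\nu)}{4\tau}+(2\theta_j-\kappa)H_+(\nu)-C(1+M(\nu))^\alpha,$$
with $C$ independent of $\nu$. Minimizing sequences therefore have bounded moments and entropies. Compactness and lower semi-continuity conclude the proof. ∎

### 3.3. Euler–Lagrange Equation

**Proposition 3.3.** *For $k\ge1$ and $w\in C_c^\infty(\Omega,\mathbb R^n)$,*
$$\Big|\frac{\Lambda_k(w)}\tau+\delta E(\rho_k,w)\Big|\le C\big(\theta_j\,\bar\omega_k^{1/8}+|\theta_j-\theta|\big)\,\ell(w).$$

*Proof.* The function $\eta\mapsto2\theta_j\mathcal H((\mathrm{id},\mathrm{id}+\eta w)_\sharp\gamma_k)+F(\rho_k^{\eta w})$ is minimal at $0$. By (2.2),
$$\frac1\tau\int w(y)\cdot(y-x)\,d\gamma_k-2\theta_j\int\operatorname{div}w\,d\rho_k+\delta F(\rho_k,w)=0.$$
By (2.6), the first term equals $\Lambda_k(w)/\tau+\theta_j\int\operatorname{div}w\,d\rho_k$, up to an error $C\theta_j\bar\omega_k^{1/8}\ell(w)$. ∎

### 3.4. A Priori Estimates

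#### 3.4.1. One Step

Define
$$E^j=F+\theta_jH_\varepsilon,\qquad D_k=E^j(\rho_{k-1})-E^j(\rho_k)-\frac{S_k}{2\tau}.$$
By the definition of $S$, the number $D_k$ is the value of the objective (3.4) at $\rho_{k-1}$ minus its minimum. Hence, for every $\nu\in\mathcal P_H$,
$$D_k\ge2\theta_j\big(H_\varepsilon(\rho_{k-1})-\mathcal C(\rho_{k-1},\nu)\big)+F(\rho_{k-1})-F(\nu). \tag{3.5}$$
In particular $D_k\ge0$. So $E^j$ decreases along the scheme, and all terms on the right of
$$\Gamma_N:=E^j(\rho_0)-E^j(\rho_N)=\sum_{k=1}^N\Big(\frac{S_k}{2\tau}+D_k\Big) \tag{3.6}$$
are non-negative. Lemma 2.1 gives $E^j(\rho_0)\to E(\rho_0)$.

#### 3.4.2. Multiple Steps

**Lemma 3.4.** *For $0\le k\le l\le T/\tau$, with $C$ depending on $T$ but not on $j$,*
$$M(\rho_l)\le C(1+\Gamma_l),\qquad d(\rho_k,\rho_l)\le C\sqrt{(l-k)\tau}\,(1+\Gamma_l).$$

*Proof.* We have $|y|^2-|x|^2\le2y\cdot(y-x)$, and (2.5) gives $(c,q_{\rho_i})\le C\varepsilon$. Proposition 2.3 with $w=\mathrm{id}$ and the bound $\varepsilon\le C\tau$ then yield
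$$M(\rho_i)-M(\rho_{i-1})\le2\Lambda_i(\mathrm{id})+(c,q_{\rho_i})\le\tau M(\rho_i)+C\Big(\frac{S_i}\tau+\tau\Big).$$
The first claim follows from the discrete Gronwall lemma and (3.6).

By (2.7) and Proposition 2.3, $d(\rho_{i-1},\rho_i)\le\sqrt{S_i}+C(S_i+\varepsilon)$. Sum over $k<i\le l$, and use Cauchy–Schwarz and $\sum_{i\le l}S_i\le2\tau\Gamma_l$. ∎

Call an index $l$ *$L$-controlled* if $\rho_l\in\Sigma_L$ and $\Gamma_l\le L$.

**Proposition 3.5.** *Fix $T<\infty$. The following statements hold for large $j$, with constants independent of $j$.*

1. *If $\theta=0$ or $\kappa<\theta$, there is $L'$ such that every $l\le T/\tau$ is $L'$-controlled.*
2. *Let $\theta>0$ and let $L$ be given. There are $r,s_0,L'>0$ such that, whenever $d(\rho_k,K_L)\le r$, every $l\le T/\tau$ with $0\le(l-k)\tau\le s_0$ is $L'$-controlled.*

*Proof.* Suppose (3.1) holds at $\rho_l$ with a coefficient $\kappa'$. From $H_\varepsilon\ge H$, (1.1) and Lemma 3.4,
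$$\Gamma_l+(\theta_j-\kappa')H_+(\rho_l)\le C(1+M(\rho_l))^\alpha\le C(1+\Gamma_l)^\alpha .$$
If $\kappa'<\theta$ or $\kappa'=\theta=0$, this bounds $\Gamma_l$, $M(\rho_l)$ and $\theta H_+(\rho_l)$. It also bounds $F(\rho_l)$, because $F(\rho_l)\le E^j(\rho_0)+\theta_jH_-(\rho_l)$. This proves the first statement.

For the second, use compactness of $K_L$ to choose $r$ so that the local bound in (A1) holds on $\mathcal U=\{d(\cdot,K_L)\le2r\}$. By the argument above, there is $L'$ such that $l\le T/\tau$ is $L'$-controlled whenever $\rho_l\in\mathcal U$.

For an arbitrary $l\le T/\tau$, we use instead the second bound of Lemma 2.1 and $\kappa<2\theta_j$. They give $\Gamma_l\le C|\log\varepsilon|+C(1+\Gamma_l)^\alpha$, and hence $\Gamma_l\le C|\log\varepsilon|$.

Let $l>k$ be the first index with $\rho_l\notin\mathcal U$, and suppose $l\le T/\tau$. By Lemma 3.4,
$$r\le d(\rho_k,\rho_{l-1})+d(\rho_{l-1},\rho_l)\le C\sqrt{(l-k)\tau}\,(1+L')+C\sqrt\tau\,|\log\varepsilon|.$$
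The last term tends to zero, since $\varepsilon\sim4\theta\tau$. Thus $(l-k)\tau$ is bounded below by a positive constant. ∎

### 3.5. Convergence

**Proposition 3.6.** *Along a subsequence, there are $T^*\in(0,\infty]$ and a narrowly continuous curve $\rho$ on $[0,T^*)$, with $\rho(0)=\rho_0$, such that:*

1. *For each $T<T^*$ there is $L$ such that, for large $j$, all $k\le T/\tau+2$ are $L$-controlled. Moreover $\sup_{t\le T}d(\rho^j(t),\rho(t))\to0$.*
2. *If $\theta=0$ or $\kappa<\theta$, then $T^*=\infty$. If $T^*<\infty$, then $(M+H_+)(\rho(t))\to\infty$ as $t\uparrow T^*$.*

*Proof.* For $L\in\mathbb N$, let $T_L^j\in[0,\infty]$ be $\tau$ times the first index that is not $L$-controlled. Extract a subsequence along which $T_L^j\to T_L$ for every $L$, and set $T^*=\sup_LT_L$.

Proposition 3.5 shows that $T^*>0$, and that $T^*=\infty$ in the stated cases. The sets $\Sigma_L$ are compact by (A1). Lemma 3.4 and the Arzelà–Ascoli theorem [4, Proposition 3.3.1] then give the convergence along a further subsequence.

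Suppose that $T^*<\infty$ and that $\rho(t_i)\in K_L$ for some $L$ and some $t_i\uparrow T^*$. Take $s_0\le1$ from Proposition 3.5 with $T=T^*+2$, and fix $i$ with $t_i+s_0/2>T^*$. For large $j$ that proposition applies with $k=\lceil t_i/\tau\rceil$. All indices up to time $t_i+s_0/2$ are then controlled by a single constant. This contradicts the definition of $T^*$. ∎

For $t\in((k-1)\tau,k\tau]$ put
$$\Lambda_t^j=\frac{\Lambda_k}\tau,\qquad A^j(t)=\frac{\sqrt{S_k}}\tau,\qquad D^j(t)=\frac{D_{k+1}}\tau,$$
$$e^j(t)=C\Big(\frac{S_k+\sqrt{\varepsilon S_k}}\tau+\theta_j\,\bar\omega_k^{1/8}+|\theta_j-\theta|\Big).$$
For a suitable $C=C(n)$, Proposition 2.3, (2.7) and Proposition 3.3 read
$$|\Lambda_t^j(w)|\le A^j(t)\|w\|_{L^2(\rho^j(t))}+e^j(t)\,\ell(w), \tag{3.7}$$
$$\Big|\frac1\tau\int\phi\,d(\rho_k-\rho_{k-1})-\Lambda_t^j(\nabla\phi)\Big|\le e^j(t)\|\nabla^2\phi\|_\infty, \tag{3.8}$$
$$|\Lambda_t^j(w)+\delta E(\rho^j(t),w)|\le e^j(t)\,\ell(w). \tag{3.9}$$
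Only (3.9) requires support in $\Omega$.

**Proposition 3.7.** *For $T<T^*$, the sequence $A^j$ is bounded in $L^2(0,T)$, and $e^j\to0$ in $L^1(0,T)$.*

*Proof.* Let $N=\lceil T/\tau\rceil$, and take $L$ from Proposition 3.6. By (3.6), $\sum_{k\le N}S_k\le2\tau L$. This bounds $A^j$, and gives $\sum_{k\le N}(S_k+\sqrt{\varepsilon S_k})\le C(\tau+\sqrt\varepsilon)$. If $\theta=0$ the proof is complete, since $\bar\omega_k\le1$.

Let $\theta>0$ and $0<\eta\le1/2$. Insert the partial blur from (A2) in (3.5), and use Proposition 2.6. For large $j$ and $0\le k\le N$,
$$D_{k+1}\ge\frac{\theta_j}4\,\omega(\rho_k)^2-10\,\theta_j\mathsf h(\eta)-\eta .$$
We have $\tau\sum_{k\le N}D_{k+1}\le\tau L$, and $\eta$ is arbitrary. Hence $\tau\sum_{k=0}^N\omega(\rho_k)^2\to0$. Also $\tau\sum_{k\le N}S_k/\varepsilon\le\tau L/(2\theta_j)\to0$. Hölder's inequality now gives $\tau\sum_{k\le N}\bar\omega_k^{1/8}\to0$. ∎

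### 3.6. Convergence to the Gradient Flow

**Theorem 3.8.** *Let Assumption 3.1 and (3.3) hold, and let $\rho_0\in\mathcal P_H$ satisfy $F(\rho_0)<\infty$. Then there is $T^*\in(0,\infty]$ such that a subsequence of $\rho^j$ converges narrowly, locally uniformly on $[0,T^*)$, to a narrowly continuous curve $\rho$. There is a vector field $b$ with the following properties.*

1. *$\partial_t\rho+\operatorname{div}(\rho b)=0$ in distributions on $(0,T^*)\times\mathbb R^n$, and $\rho(0)=\rho_0$.*
2. *For a.e. $t<T^*$ and all $w\in C_c^\infty(\Omega,\mathbb R^n)$,*
$$\int b(t)\cdot w\,d\rho(t)=-\delta F(\rho(t),w)+\theta\int\operatorname{div}w\,d\rho(t). \tag{3.10}$$
3. *For every $T<T^*$,*
$$E(\rho(T))+\int_0^T\!\!\int|b|^2\,d\rho\,dt\le E(\rho_0). \tag{3.11}$$
4. *If $\theta=0$ or $\kappa<\theta$, then $T^*=\infty$. If $T^*<\infty$, then $(M+H_+)(\rho(t))\to\infty$ as $t\uparrow T^*$.*

*Proof.* Proposition 3.6 gives the limit and property 4. By Proposition 3.7 we may also assume that $e^j(t)\to0$ for a.e. $t<T^*$.

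*Step 1: the velocity.* For $w\in C_c^1([0,T^*)\times\mathbb R^n,\mathbb R^n)$ let $\mathcal L^j(w)=\int\Lambda_t^j(w(t,\cdot))\,dt$. By (3.7) and separability, a subsequence of $\mathcal L^j$ converges pointwise to a linear functional $\mathcal L$. If $w$ is supported in $\{t<T\}$, then
$$|\mathcal L(w)|\le\liminf_j\|A^j\|_{L^2(0,T)}\ \|w\|_{L^2(\rho\,dt)}.$$
The Riesz theorem provides $b$ with $\mathcal L(w)=\iint b\cdot w\,d\rho\,dt$ and
$$\int_0^T\!\!\int|b|^2d\rho\,dt\le\liminf_j\int_0^T(A^j)^2dt\qquad(T<T^*). \tag{3.12}$$

Let $\phi\in C_c^\infty(\mathbb R^n)$. Summing (3.8), and using (3.7) on the last incomplete step, we get
$$\int\phi\,d(\rho^j(t)-\rho_0)=\int_0^t\Lambda_s^j(\nabla\phi)\,ds+o(1),$$
uniformly for $t\le T$. Multiply by $\xi'(t)$, where $\xi\in C_c^\infty((0,T^*))$, integrate, and pass to the limit. This proves property 1.

*Step 2: identification of the velocity.* Fix $t$ with $e^j(t)\to0$. By (3.7) and (3.9), the measures $\rho^j(t)$ satisfy (3.2) along any subsequence on which $A^j(t)$ is bounded. Along such a subsequence, (A3) and (3.9) give
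$$\Lambda_t^j(w)\to-\delta E(\rho(t),w)\qquad\text{for all }w\in C_c^\infty(\Omega,\mathbb R^n). \tag{3.13}$$
By Fatou's lemma, such subsequences exist for a.e. $t$. They can be chosen measurably, by listing the indices with $A^j(t)\le1+\liminf_iA^i(t)$. Hence $\delta E(\rho(t),w)$ is measurable in $t$. For a.e. $t$ it is linear in $w$ and, by (3.7), continuous for the uniform norm.

Fix $w$. For each $\lambda$, (3.13) shows that
$$\mathbf 1_{\{A^j(t)\le\lambda\}}\big(\Lambda_t^j(w)+\delta E(\rho(t),w)\big)\to0\quad\text{for a.e. }t.$$
Since $|\{t\le T:A^j>\lambda\}|\le C\lambda^{-2}$, the convergence (3.13) holds in measure on $(0,T)$. By (3.7) and Proposition 3.7, the functions $t\mapsto\Lambda_t^j(w)$ are equi-integrable. So they converge in $L^1(0,T)$.

Comparison with Step 1 gives (3.10) for a.e. $t$. A countable, uniformly dense family of fields makes the null set independent of $w$.

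*Step 3: the energy inequality.* Estimate (3.12) accounts for half of the dissipation. The other half comes from $D^j$.

Use (3.5) at step $k+1$ with $\nu=\rho_k^{\tau w}$. Bound $\mathcal C(\rho_k,\nu)$ by applying (2.2) to $q_{\rho_k}$ with $t=\tau$, and then use (2.6). Writing $\mu=\rho^j(t)$, we obtain
$$D^j(t)\ge\theta\int\operatorname{div}w\,d\mu-\frac{F(\mu^{\tau w})-F(\mu)}\tau-\frac12\|w\|_{L^2(\mu)}^2-C_w\big(e^j(t)+\tau\big).$$
For a.e. $t$, along any subsequence on which $A^j(t)$ is bounded, (A3) and (3.10) show that the right side tends to
$$\int\big(b\cdot w-\tfrac12|w|^2\big)\,d\rho(t).$$
Since $\rho(t)$ is concentrated on $\Omega$, the supremum of this quantity over $w$ is $\frac12\int|b|^2d\rho(t)$. Therefore, for every $\eta>0$ and a.e. $t$,
$$\liminf_j\big(D^j(t)+\eta A^j(t)^2\big)\ge\frac12\int|b|^2d\rho(t).$$
Apply Fatou's lemma and let $\eta\to0$:
$$\liminf_j\int_0^{T-\tau}D^j\,dt\ge\frac12\int_0^T\!\!\int|b|^2d\rho\,dt. \tag{3.14}$$

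Finally, (3.6) with $N=\lceil T/\tau\rceil$ gives
$$E^j(\rho^j(T))+\frac12\int_0^T(A^j)^2dt+\int_0^{T-\tau}D^jdt\le E^j(\rho_0).$$
The right side tends to $E(\rho_0)$. From $H_\varepsilon\ge H$, (1.1) and lower semi-continuity, $\liminf E^j(\rho^j(T))\ge E(\rho(T))$. Together with (3.12) and (3.14), this proves (3.11). ∎

## 4. Application to Aggregation-Diffusion Equations

### 4.1. Set-up

Let $\Omega$ be any non-empty open set. Define
$$F(\mu)=U(\mu)+V(\mu)+I(\mu)=\int u(\mu)+\int v\,\mu+\frac12\iint\psi(x-y)\mu(x)\mu(y)$$
if $\mu$ has a density vanishing outside $\Omega$ and $U(\mu)+\theta H(\mu)<\infty$. Otherwise set $F(\mu)=\infty$.

**Assumption 4.1.**

*Internal energy.* The function $u\in C([0,\infty))\cap C^1((0,\infty))$ is convex, with $u(0)=0$ and $u(s)\ge-Cs^\alpha$ for some $\frac n{n+2}<\alpha<1$. The pressure $p(s)=su'(s)-u(s)$ satisfies
$$p(2s)\le C(1+s+p(s)). \tag{4.1}$$
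If $\theta=0$, then $u$ is also strictly convex and superlinear.

*Potential.* The function $v$ is locally Lipschitz in $\Omega$, and $v\ge-C(1+|x|)$.

*Interaction.* The kernel $\psi\in C^1(\mathbb R^n\setminus\{0\})$ is even, and $\nabla\psi$ is bounded on $\{|z|\ge1\}$. For $0<|z|\le1$ we have $|\psi(z)|+|z||\nabla\psi(z)|\le Cg(z)$, in one of three cases:

- **(i)** $g=1$.
- **(ii)** $g=|z|^{-a}$, and $u(s)\ge s^{1+\zeta}/C$ for large $s$, where $0<a<n\zeta\le n$.
- **(iii)** $n=2$, $g=1+|\log|z||$, $\psi=\frac\chi{2\pi}\log|z|$ and $u=\beta s\log s$, where $\beta\ge0$ and $0<\chi<8\pi(\beta+2\theta)$.

The map $s\mapsto p(s)+\theta s$ is an increasing homeomorphism of $[0,\infty)$. For $\theta=0$ it is unbounded because $p(s)\ge u'(s)-u(1)$. Convexity gives $p(s/2)\le u(s)-2u(s/2)$, so (4.1) implies
$$p(s)\le C(1+s+u_+(s)). \tag{4.2}$$

Let $U_+(\mu)=\int u_+(\mu)$, and let $Z_L$ be the set of densities in $K_L$ with $U_+\le L$. This set is tight and equi-integrable. It is narrowly compact, and narrow convergence in it is weak convergence in $L^1$. For $r\le1/2$ put
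$$\mathsf m_r(\mu)=\sup_x\mu(B_r(x)),\qquad I_r(\mu)=\iint_{|x-y|<r}g(x-y)\mu(x)\mu(y).$$

**Lemma 4.2.** *As $r\to0$, $I_r\to0$ uniformly on $Z_L$. Consequently $I$ is narrowly continuous on $Z_L$.*

*Proof.* By equi-integrability, $\mathsf m_r\to0$ uniformly on $Z_L$. In case (i), $I_r\le\mathsf m_r$.

In case (ii), Young's convolution inequality and interpolation give
$$I_r(\mu)\le\|g\|_{L^{1/\zeta}(B_r)}\|\mu\|_{2/(2-\zeta)}^2\le Cr^{n\zeta-a}\int\mu^{1+\zeta}\le Cr^{n\zeta-a}(1+U_+(\mu)). \tag{4.3}$$

In case (iii), split the integral according to whether $\mu(x)\ge|x-y|^{-1/2}$. This gives
$$I_r(\mu)\le\mathsf m_r(\mu)\,(1+2H_+(\mu))+\int_{B_r}|z|^{-1/2}g(z)\,dz. \tag{4.4}$$
Here $H_+$ is bounded on $Z_L$, because $\beta+\theta>0$.

Away from the origin, $\psi$ is continuous and grows at most linearly. The continuity of $I$ follows from the moment bound. ∎

### 4.2. Convergence to the Aggregation-Diffusion PDE

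**Theorem 4.3.** *Assumption 4.1 implies Assumption 3.1. The limit in Theorem 3.8 satisfies (3.11) and*
$$\partial_t\rho+\operatorname{div}(\rho b)=0\ \text{ in }\mathbb R^n,\qquad\rho b=-\nabla\big(p(\rho)+\theta\rho\big)-\rho\nabla v-\rho\,\nabla\psi*\rho\ \text{ in }\Omega, \tag{4.5}$$
*where the last term has the symmetrized meaning in (4.6) below. For $T<T^*$ and compact $K\subset\Omega$,*
$$\rho^j\to\rho\ \text{ in }L^1((0,T)\times\mathbb R^n),\qquad p(\rho^j)\to p(\rho)\ \text{ in }L^1((0,T)\times K).$$
*We have $T^*=\infty$ in cases (i) and (ii), and in case (iii) if $\chi<8\pi(\beta+\theta)$.*

Test functions for the first equation in (4.5) need not vanish on $\partial\Omega$. This expresses the no-flux condition.

*Proof. Verification of (A1).* Increase the exponent $\alpha<1$ in the bounds below if necessary. In cases (i) and (ii), (1.1) and (4.3) with small $r$ give
$$F\ge\tfrac12U_+-C(1+M)^\alpha,$$
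so we may take $\kappa=0$.

In case (iii) we use the logarithmic Hardy–Littlewood–Sobolev inequality [9], namely $H(\mu)+2\iint\log|x-y|\,d\mu\,d\mu\ge-C$. It gives
$$F\ge\Big(\beta-\frac\chi{8\pi}\Big)H_+-C(1+M)^\alpha .$$
So $\kappa=(\frac\chi{8\pi}-\beta)_+$ is admissible.

For the local bound when $\theta>0$, (4.4) gives $F\ge-C\mathsf m_rH_+-C_r(1+M)^\alpha$. Testing with a cutoff function shows that
$$\mathsf m_r(\mu)\le\sup_{K_L}\mathsf m_{2r}+Cr^{-2}d(\mu,K_L).$$
Choose first $r$, and then a neighborhood of $K_L$, so that $C\mathsf m_r\le\theta/2$ on it.

In all cases these bounds show that $\Sigma_L\subset Z_{L'}$ for some $L'$. On $Z_{L'}$ the constraint $\mu(\Omega)=1$ is closed, $I$ is continuous, and $V$ is l.s.c., by weak $L^1$ convergence and the moment bound. If $\theta=0$, then $U$ is l.s.c. by Section 1.4. If $\theta>0$, then $U+\eta H$ is l.s.c. for every $\eta>0$ and $H$ is bounded, so $U$ is again l.s.c.

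*Verification of (A2).* By tightness and equi-integrability there is a compact $K\subset\Omega$ with $\mu(K)\ge1-\eta/2$ for all $\mu\in\Sigma_L$. Let $K'\subset\Omega$ be a compact neighborhood of $K$, and put
$$\sigma=\mu(x)G(x-y)\mathbf 1_{K'}(x)\mathbf 1_{K'}(y).$$
Its mass is at least $1-\eta$ for small $\varepsilon$.

The partial blur $\hat\mu$ is the image of $\mu$ under a symmetric Markov kernel. By Jensen's inequality, none of $U,U_+,H_+$ increases. Moreover $d(\mu,\hat\mu)\le C\sqrt\varepsilon$, and $V(\hat\mu)-V(\mu)\le C\sqrt\varepsilon$ because $v$ is Lipschitz on $K'$. Both measures lie in a fixed compact set $Z_{L''}$, on which $I$ is uniformly continuous. Thus $F(\hat\mu)\le F(\mu)+o(1)$, uniformly on $\Sigma_L$.

*Verification of (A3).* Let $w\in C_c^\infty(\Omega,\mathbb R^n)$ and $J_s=\det(\mathrm{Id}+sDw)$. For small $\eta$, the quotient $(F(\mu^{\eta w})-F(\mu))/\eta$ equals
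$$-\frac1\eta\int_0^\eta\!\!\int p(\mu/J_s)\,\partial_sJ_s\,dx\,ds+\int\frac{v(x+\eta w(x))-v(x)}\eta\,d\mu+\iint\frac{\psi(x-y+\eta(w(x)-w(y)))-\psi(x-y)}{2\eta}\,d\mu\,d\mu .$$
Suppose first that $\mu_j\to\mu$ strongly in $L^1$ within $\Sigma_L$, that $p(\mu_j)\to p(\mu)$ in $L^1_{\rm loc}(\Omega)$, and that $\eta_j\to0$. Then the quotients converge to
$$\delta F(\mu,w)=-\int p(\mu)\operatorname{div}w+\int\nabla v\cdot w\,d\mu+\frac12\iint\nabla\psi(x-y)\cdot(w(x)-w(y))\,d\mu\,d\mu. \tag{4.6}$$
For the first term use (4.1) and Vitali's theorem. For the second use Rademacher's theorem and dominated convergence. In the third, the integrand converges boundedly on $\{|x-y|\ge r\}$, and the remainder is at most $C\ell(w)I_r(\mu_j)$, which Lemma 4.2 controls. Constant sequences show in particular that $\delta F$ exists.

It remains to deduce these strong convergences from (3.2). By (4.2), $P_j=p(\mu_j)+\theta\mu_j$ is bounded in $L^1_{\rm loc}$. Fix $0\le\xi\in C_c^\infty(\Omega)$, and apply (3.2) and (4.6) to the field $\xi w$. For every $w\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ and every $r\le1/2$,
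$$\Big|\int\xi P_j\operatorname{div}w\Big|\le C_r\|w\|_\infty+C\big(e_j+I_r(\mu_j)\big)\,\ell(w),$$
with $C$ independent of $r$. Lemma A.1 gives
$$\limsup_{h\to0}\ \limsup_j\|\xi P_j-\varphi_h*(\xi P_j)\|_1\le C\sup_{Z_{L'}}I_r^{1/2}.$$
Letting $r\to0$ shows that the left side vanishes.

For fixed $h$ the mollified functions are precompact in $L^1$. Hence $(P_j)$ is precompact in $L^1_{\rm loc}(\Omega)$. Along a subsequence on which $P_j$ converges a.e., so does $\mu_j$. By tightness and equi-integrability, this convergence holds in $L^1$ and its limit is $\mu$. Thus $\mu_j\to\mu$ in $L^1$ and $p(\mu_j)\to p(\mu)$ in $L^1_{\rm loc}(\Omega)$, which proves (A3).

*Conclusion.* Equation (4.5) follows from (3.10) and (4.6), and the statements on $T^*$ follow from the values of $\kappa$.

We have just shown that (3.2) implies strong convergence. The argument of Step 2 in Theorem 3.8 therefore shows that
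$$\|\rho^j(t)-\rho(t)\|_1+\|p(\rho^j(t))-p(\rho(t))\|_{L^1(K)}$$
tends to zero in measure on $(0,T)$. It is uniformly bounded by (4.2), so it tends to zero in $L^1(0,T)$. ∎

**Remark.** The energies of [10] correspond to $\Omega=\mathbb R^n$ and $\psi=0$. Their hypotheses $p(s)\le Cs^m$ and $p'(s)\ge s^{m-1}/C$ imply (4.1), strict convexity, and finiteness of the initial entropy. Their convergence theorem thus holds whenever $\varepsilon=o(\tau)$, with the potential still only Lipschitz. If $\theta>0$, the limit cannot solve the original equation, since $\rho(t)$ would then be an integrable harmonic function.

### 4.3. The Keller–Segel Model

Take case (iii) with $\Omega=\mathbb R^2$ and $v=0$, and put $\mathcal K(z)=z/(2\pi|z|^2)$. The limit equation is
$$\partial_t\rho=(\beta+\theta)\Delta\rho+\chi\operatorname{div}(\rho\,\mathcal K*\rho). \tag{4.7}$$
After rescaling, this is the standard model with mass $\chi/(\beta+\theta)$.

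We use the following result of Egaña Fernández and Mischler [13, Theorems 1.2 and 1.3, and (1.12)]. Given $\rho_0\in\mathcal P_H$, consider weak solutions that conserve mass, have $M+H_+$ locally bounded in time, and satisfy
$$M(\rho(t))=M(\rho_0)+\Big(4(\beta+\theta)-\frac\chi{2\pi}\Big)t \tag{4.8}$$
as well as (3.11) with $b=-(\beta+\theta)\nabla\log\rho-\chi\mathcal K*\rho$. There is exactly one such solution on a maximal interval $[0,T_{\max})$. Moreover $T_{\max}=\infty$ if and only if $\chi\le8\pi(\beta+\theta)$.

**Corollary 4.4.** *Let $\rho_0\in\mathcal P_H$ and assume (3.3).*

1. *If $0<\chi<8\pi(\beta+2\theta)$, the whole sequence $\rho^j$ converges to this solution. For every $T<T_{\max}$, the convergence is narrow and uniform on $[0,T]$, and strong in $L^1((0,T)\times\mathbb R^2)$.*
2. *If $\chi>8\pi(\beta+2\theta)$, the first step of (3.4) has infimum $-\infty$ for all large $j$.*

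*Proof.* We check that any limit from Theorem 4.3 belongs to the uniqueness class. By cutoff, (3.10) extends to smooth bounded Lipschitz fields. To obtain (4.8), test the equation with $R^2\phi(x/R)$, where $\phi\in C_c^\infty$ equals $|x|^2$ near $0$, and let $R\to\infty$.

Next we undo the symmetrization in (4.6). Fix $t\le T<T^*$ at which (3.10) holds and $b(t)\in L^2(\mu)$, where $\mu=\rho(t)$. Set
$$\mu_h=\varphi_h*\mu,\qquad\mathcal K_h=\mathcal K*\varphi_h*\varphi_h,\qquad k_h(z)=(h+|z|)^{-1}.$$
Then $|\mathcal K_h|\le Ck_h$ and $|D\mathcal K_h|\le Ck_h^2$. Treating $|x-y|\ge h$ and $|x-y|<h$ separately, we find
$$|\mathcal K(x-y)|\,|\mathcal K_h(x-z)-\mathcal K_h(y-z)|\le Ck_h(x-y)\big(k_h(x-z)+k_h(y-z)\big).$$
The choice $w=\mathcal K_h*\mu$ in (3.10) therefore gives
$$(\beta+\theta)\|\mu_h\|_2^2\le\|b\|_{L^2(\mu)}^2+C\int(k_h*\mu)^2d\mu .$$

The function $k_h$ is comparable to its translates by vectors of length at most $h$. Use this together with the Hardy–Littlewood–Sobolev bound $\||\mathcal K|*f\|_6\le C\|f\|_{3/2}$ [22]. For every $\lambda>1$ we obtain
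$$\int(k_h*\mu)^2d\mu\le C\int(|\mathcal K|*\mu_h)^2\mu_h\le C\|\mu_h\|_{3/2}^3\le C\lambda+C\frac{H_+(\mu)}{\log\lambda}\|\mu_h\|_2^2 .$$
Take $\lambda$ large, absorb the last term, and let $h\to0$. This gives
$$\|\mu\|_2^2+\int(|\mathcal K|*\mu)^2d\mu\le C_T\big(1+\|b\|^2_{L^2(\mu)}\big).$$
Consequently $(\beta+\theta)\nabla\mu=-\mu\,(b+\chi\mathcal K*\mu)$ holds in $L^1$, and the Fisher information is locally integrable in time.

So $\rho$ belongs to the uniqueness class, and $T^*\le T_{\max}$. Property 4 of Theorem 3.8 excludes $T^*<T_{\max}$. Every subsequence thus has a further subsequence with the same limit, which proves the first claim.

For the second, take $\nu_\lambda=\lambda^2\rho_0(\lambda\,\cdot)$ and the product plan $\rho_0\otimes\nu_\lambda$. For $\lambda\ge1$ the objective is at most
$$C_j+\Big(2(\beta+2\theta_j)-\frac\chi{4\pi}\Big)\log\lambda,$$
which tends to $-\infty$ as $\lambda\to\infty$. ∎

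The same scaling shows that the classical JKO step for $E$ has infimum $-\infty$ as soon as $\chi>8\pi(\beta+\theta)$. For $\beta=0$, the regularization therefore doubles the admissible mass, from $8\pi$ to $16\pi$.

## Conclusion

The entropic JKO scheme dissipates the modified energy $F+\frac\varepsilon{4\tau}H_\varepsilon$ exactly. Combined with the uniform estimates of Section 2, this yields convergence and the sharp energy inequality for general energies, at every finite limiting ratio $\varepsilon/\tau$.

We do not obtain a rate, and the borderline case $\chi=8\pi(\beta+2\theta)$ is not decided here. Assumption 4.1 also omits some internal energies that [6] treats on the torus with smooth potentials, notably pressures violating (4.1) and, for $\theta=0$, energies that are not superlinear.

## Appendix A. A Useful Result

The following lemma is a quantitative form of Allard's strong constancy lemma [3]. The combination of positivity with a weak type estimate is taken from that line of work; see [12], and [7] for another quantitative version.

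**Lemma A.1.** *Let $0\le P\in L^1(\mathbb R^n)$ satisfy $|\int P\operatorname{div}w|\le A\|w\|_\infty+B\,\ell(w)$ for all $w\in C_c^\infty(\mathbb R^n,\mathbb R^n)$. Then, for every $h>0$,*
$$\|P-\varphi_h*P\|_1\le C\big(Ah+\sqrt{B\|P\|_1}\big).$$

*Proof.* By the Hahn–Banach theorem, $\nabla P=Y+\operatorname{div}X$, where $Y$ and $X$ are measures of mass at most $A$ and $CB$. After mollifying, we may assume that $P,X,Y$ are smooth, bounded and integrable.

Let $N$ be the fundamental solution of $\Delta$, and let $N_h=N-\varphi_h*N$. By the mean value property, $N_h$ is supported in $\overline B_h$. By scaling, $\|\nabla N_h\|_1=Ch$. We have
$$f:=P-\varphi_h*P=\sum_i\partial_iN_h*Y_i+\sum_{i,l}\partial_i\partial_lN_h*X_{il}=:f_1+f_2,\qquad\|f_1\|_1\le CAh .$$

Partition $\mathbb R^n$ into cubes $Q$ of side $h$. On $Q$,
$$f_2=\sum_{i,l}\partial_i\partial_lN*(X^Q-\varphi_h*X^Q)_{il},\qquad X^Q=X\mathbf 1_{3Q}.$$
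The Calderón–Zygmund weak type estimate [22] gives $|Q\cap\{|f_2|>\lambda\}|\le C\lambda^{-1}\int_{3Q}|X|$. Integrating in $\lambda$,
$$\int_Q|f_2|^{1/2}\le C\Big(|Q|\int_{3Q}|X|\Big)^{1/2}.$$

Since $P\ge0$, on $Q$ we have $f_-\le\varphi_h*P\le\lambda_Q:=C|Q|^{-1}\int_{3Q}P$. Hence $f_-\le|f_1|+(\lambda_Q|f_2|)^{1/2}$ there. Summing over the cubes and using Cauchy–Schwarz,
$$\int f_-\le CAh+C\sum_Q\Big(\int_{3Q}P\int_{3Q}|X|\Big)^{1/2}\le CAh+C\sqrt{B\|P\|_1}.$$
Finally $\int f=0$, so $\|f\|_1=2\int f_-$. ∎

## References

[1] S. Adams, N. Dirr, M. A. Peletier, J. Zimmer, *From a large-deviations principle to the Wasserstein gradient flow: a new micro-macro passage*, Comm. Math. Phys. 307 (2011).

[2] M. Agarwal, Z. Harchaoui, G. Mulcahy, S. Pal, *Iterated Schrödinger bridge approximation to Wasserstein gradient flows*, arXiv:2406.10823.

[3] W. K. Allard, *An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled*, Proc. Sympos. Pure Math. 44 (1986).

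[4] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[5] A. Baradat, S. Cherf, *A convergence rate for the entropic JKO scheme*, arXiv:2604.08283.

[6] A. Baradat, A. Hraivoronska, F. Santambrogio, *Using Sinkhorn in the JKO scheme adds linear diffusion*, arXiv:2502.12666.

[7] D. Bate, J. Weigt, *Alberti representations and rectifiability of metric spaces*, arXiv:2501.02948.

[8] A. Blanchet, V. Calvez, J. A. Carrillo, *Convergence of the mass-transport steepest descent scheme for the subcritical Patlak–Keller–Segel model*, SIAM J. Numer. Anal. 46 (2008).

[9] E. Carlen, M. Loss, *Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$*, Geom. Funct. Anal. 2 (1992).

[10] G. Carlier, V. Duval, G. Peyré, B. Schmitzer, *Convergence of entropic schemes for optimal transport and gradient flows*, SIAM J. Math. Anal. 49 (2017).

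[11] J. A. Carrillo, F. Santambrogio, *$L^\infty$ estimates for the JKO scheme in parabolic-elliptic Keller–Segel systems*, Quart. Appl. Math. 76 (2018).

[12] G. De Philippis, F. Rindler, *On the structure of $\mathcal A$-free measures and applications*, Ann. of Math. 184 (2016).

[13] G. Egaña Fernández, S. Mischler, *Uniqueness and long time asymptotic for the Keller–Segel equation: the parabolic-elliptic case*, Arch. Ration. Mech. Anal. 220 (2016); arXiv:1310.7771.

[14] M. Erbar, J. Maas, D. R. M. Renger, *From large deviations to Wasserstein gradient flows in multiple dimensions*, Electron. Commun. Probab. 20 (2015).

[15] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré, *Interpolating between optimal transport and MMD using Sinkhorn divergences*, AISTATS, 2019.

[16] M. Hardion, H. Lavenant, *Gradient flows of potential energies in the geometry of Sinkhorn divergences*, arXiv:2511.14278.

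[17] R. Jordan, D. Kinderlehrer, F. Otto, *The variational formulation of the Fokker–Planck equation*, SIAM J. Math. Anal. 29 (1998).

[18] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini, *The Riemannian geometry of Sinkhorn divergences*, arXiv:2405.04987.

[19] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2022.

[20] G. Peyré, *Entropic approximation of Wasserstein gradient flows*, SIAM J. Imaging Sci. 8 (2015).

[21] L. Rüschendorf, W. Thomsen, *Note on the Schrödinger equation and I-projections*, Statist. Probab. Lett. 17 (1993).

[22] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
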